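# Sharpness of the finite-drift condition for the subexponential asymptotics of GI/G/1-type Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the condition for the subexponential asymptotics of a GI/G/1-type Markov chain depends on its downward jumps. We consider irreducible positive recurrent chains whose phase matrix is irreducible and stochastic (no disasters). Their upward jump tails are asymptotically proportional to the tail of a long-tailed random variable $U$ with finite mean. If the downward jumps have finite mean, a subexponential equilibrium distribution of $U$ is known to suffice. We show that it suffices for no downward jump law with infinite mean, even if $U$ itself is also subexponential. More generally, every $U$ admissible for one downward law is admissible for another if and only if the two truncated means have the same order. When the truncated mean is a power function, the sets of exponents for which a single $U$ can be admissible are exactly the $F_{\sigma\delta}$ sets. We also characterize the variables $U$ admissible for all downward laws, which form a class strictly larger than $\mathcal S^*$. The results are applied to a bulk-service queue with random capacity.

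## 1 Introduction

This paper is concerned with the stationary tail of a GI/G/1-type Markov chain with heavy-tailed upward jumps. Let $U$ denote a reference random variable for these jumps, and $U_{\rm de}$ its discretized equilibrium variable.

Two regimes are well understood. Following Asmussen and Møller (1999), Takine (2004) and Masuyama (2011), Kimura et al. (2013) derive a subexponential formula for chains with finite negative drift when $U_{\rm de}$ is subexponential. They also treat chains with disasters, for which they assume that $U$ is subexponential. Masuyama (2013) weakens the tail assumption for chains without disasters, but still requires the downward jumps to have finite mean. Chains with no disasters and infinite-mean downward jumps lie between the two regimes.

For scalar random walks, Denisov et al. (2004) study this intermediate case. They obtain the asymptotics when a weighted integrated tail is subexponential, the weight being determined by the downward jumps. They ask which conditions on $U$ guarantee this, and prove that $U\in\mathcal S^*$ suffices for every weight. For each positive power weight of exponent at most one, they show that subexponentiality of $U$ does not suffice.

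One might expect the conditions of the two extreme regimes to cover, together, everything in between. Our main result is that they cover no intermediate case. For long-tailed $U$ with finite mean, and under Assumptions 2.1 and 3.1 below, we prove the following.

- Downward laws whose truncated means have different orders require incomparable conditions on $U$. For every downward law with infinite mean, the asymptotic formula can fail by an unbounded factor although $U$ and $U_{\rm de}$ are both subexponential (Theorem 3.1 and Corollary 3.1).
- For truncated means of order $n^{1-\alpha}$, the set of $\alpha$ for which the formula holds can be any $F_{\sigma\delta}$ set, and no other (Theorem 3.2).
- A single uniform convolution bound is necessary and sufficient for the formula to hold for all downward laws with infinite mean (Theorem 3.3).

As an application, we obtain a batch-size distribution for a bulk-service queue whose capacity has tail index $\alpha\in(0,1)$, such that the queue length is subexponential for every $\alpha$ except $1/2$. For another distribution, it is subexponential exactly when $\alpha$ is irrational.

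Section 2 contains preliminaries, Section 3 the main results, and Section 4 the application. Two lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Basic definitions and notation

We write $\mathbb Z_+=\{0,1,\dots\}$ and $\mathbb N=\{1,2,\dots\}$. The column vector of ones is $e$ and the identity matrix is $I$. For a matrix sequence, $\overline P(k)=\sum_{l>k}P(l)$, $\overline{\overline P}(k)=\sum_{l>k}\overline P(l)$, and $*$ denotes convolution. The relation $P(k)\sim \widetilde P f(k)$ means $P(k)/f(k)\to\widetilde P$, where zero entries are allowed. For positive sequences, $f\asymp g$ means that $f/g$ and $g/f$ are bounded. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Stationary distribution and descent times

Consider a Markov chain with finitely many phases in each level and transition matrix

$$
T=\begin{pmatrix}
B(0)&B(1)&B(2)&\cdots\\
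B(-1)&A(0)&A(1)&\cdots\\
B(-2)&A(-1)&A(0)&\cdots\\
\vdots&\vdots&\vdots&\ddots
\end{pmatrix}.
$$

**Assumption 2.1.** (i) $T$ is stochastic, irreducible and positive recurrent; and (ii) $A:=\sum_{k\in\mathbb Z}A(k)$ is stochastic and irreducible.

Let $(x(0),x(1),\dots)$ and $\pi$ denote the stationary probability vectors of $T$ and $A$, and let $X$ denote the stationary level. The truncated mean of the downward jumps is

$$
m(n)=\pi\,\mathbf m(n),\qquad \mathbf m(n)=\sum_{l\ge1}\min(l,n)A(-l)e,\qquad n\in\mathbb N .
$$

Assumption 2.1 implies $m(1)>0$ and $m(n)=o(n)$.

Let $(Z_t,S_t)$ be the Markov additive process with kernel $\{A(k)\}$ and $Z_0=0$. Put $\zeta_n=\inf\{t: Z_t\le -n\}$. For $n\in\mathbb N$ and $k\in\mathbb Z_+$, define

$$
\begin{aligned}
[N(n)]_{i,j}&=\sum_{t\ge0}\mathsf P_i(t<\zeta_n,\ S_t=j),\\
[V(k)]_{i,j}&=\sum_{t\ge0}\mathsf P_i\big(Z_t=\min_{s\le t}Z_s=-k,\ S_t=j\big),\\
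[F(k)]_{i,j}&=\sum_{t\ge0}\mathsf P_i(Z_s>0\text{ for }1\le s\le t,\ Z_t=k,\ S_t=j),
\end{aligned}
$$

where $\mathsf P_i$ is conditional on $S_0=i$. Set

$$
\tau(n)=\pi N(n)e\quad(n\in\mathbb N),\qquad \tau(n)=0\quad(n\le0).
$$

Thus $\tau(n)$ is the mean passage time from level $n$ to level zero with initial phase distribution $\pi$. It is finite by positive recurrence.

The $R$-matrices are

$$
R(k)=\sum_{l\ge0}A(k+l)V(l),\qquad R_0(k)=\sum_{l\ge0}B(k+l)V(l),\qquad k\in\mathbb N,
$$

with $R(0)=O$ and $R_0(0)=O$. Let $R$ and $R_0$ denote their sums over $k$. Splitting a path at the last time its minimum over $[1,t]$ is attained gives the standard relations (see Kimura et al. 2013, Section 2.3)

$$
F(k)=\sum_{n\ge0}R^{*n}(k),\qquad
x(k)=x(0)R_0*F(k)=x(0)R_0(k)+\sum_{l=1}^{k-1}x(l)R(k-l),\qquad k\in\mathbb N. \tag{2.1}
$$

The same splitting over $[0,t]$ gives $N(n)=\sum_{l<n}V(l)\sum_{k\ge0}F(k)$. Since $V(0)\ge I$, the series $\sum_kF(k)=\sum_nR^n$ converges. Therefore $\overline x(0)=x(0)R_0(I-R)^{-1}$, and

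$$
\overline R(k)(I-R)^{-1}=\sum_{n\ge1}A(k+n)N(n),\qquad
\overline R_0(k)(I-R)^{-1}=\sum_{n\ge1}B(k+n)N(n). \tag{2.2}
$$

### 2.3 Long-tailed distributions and weights

A *tail* is a nonincreasing sequence $f$ on $\mathbb Z_+$ that tends to zero. We write $df(l)=f(l-1)-f(l)$. A tail is *long-tailed* if it is positive and $f(k+1)\sim f(k)$. For tails $f,g$ and $a\in\mathbb Z_+$, put

$$
[f,g]_a(k)=\sum_{\substack{l,l'>a\\ l+l'>k}}df(l)\,dg(l')=\sum_{l>a}dg(l)\,f(\max(a,k-l)).
$$

This form is symmetric and bilinear. By the last expression, it is monotone in the values of $f$ and $g$ on $[a,\infty)$. For long-tailed $f$, define

$$
\chi(f)=\lim_{a\to\infty}\limsup_{k\to\infty}\frac{[f,f]_a(k)}{f(k)} .
$$

Monotonicity gives the following form of the weak equivalence property of Klüppelberg (1988):

$$
f,g\text{ long-tailed and }f\asymp g\quad\Longrightarrow\quad c\chi(g)\le\chi(f)\le C\chi(g). \tag{2.3}
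$$

Let $Y$ be an $\mathbb N$-valued variable with a long-tailed tail $f(k)=\mathsf P(Y>k)$, and write $\chi(Y)=\chi(f)$. For independent copies $Y_1,Y_2$ of $Y$,

$$
\mathsf P(Y_1+Y_2>k)=(2\mathsf P(Y\le a)+o(1))f(k)+[f,f]_a(k).
$$

Hence $Y$ belongs to the subexponential class $\mathcal S$, defined by $\mathsf P(Y_1+Y_2>k)\sim2f(k)$, if and only if $\chi(Y)=0$. The class $\mathcal S^*$ is defined by $\mathsf E[Y]<\infty$ and $\sum_{l=0}^kf(l)f(k-l)\sim2\mathsf E[Y]f(k)$.

Let $\mathcal U$ denote the class of long-tailed $\mathbb N$-valued variables with finite mean. For $U\in\mathcal U$, define $U_{\rm de}$ by $\mathsf P(U_{\rm de}=k)=\mathsf P(U>k)/\mathsf E[U]$, $k\in\mathbb Z_+$.

**Definition 2.1.** A *weight* is a positive nondecreasing function $v$ on $\mathbb N$ such that $v(n)/n$ is nonincreasing. We set $v(n)=0$ for $n\le0$. A weight is *intermediate* if $v(n)\to\infty$ and $v(n)/n\to0$.

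A weight satisfies $v(ln)\le lv(n)$ for $l\in\mathbb N$, and $0\le v(i+1)-v(i)\le v(1)$. The function $n/m(n)$ is an unbounded weight. It has order $n$ if the downward jumps have finite mean, and it is intermediate otherwise.

For a nonnegative sequence $h$, put

$$
h^v(k)=\sum_{i\ge0}\{v(i+1)-v(i)\}h(k+i).
$$

If $h(k)=\mathsf P(U>k)$ with $U\in\mathcal U$, then $h^v(k)=\mathsf E[v(U-k)]$, and this tail is long-tailed. Since $h^v(k)\ge v(n)h(k+n)$ for every $n$, we also have

$$
\mathsf P(U>k)=o(\mathsf E[v(U-k)])\qquad\text{if $v$ is unbounded.} \tag{2.4}
$$

These facts use only that $v$ is nondecreasing and $v(n)=O(n)$.

**Definition 2.2.** For $U\in\mathcal U$, define $U_v$ by $\mathsf P(U_v>k)=\mathsf E[v(U-k)]/\mathsf E[v(U)]$, $k\in\mathbb Z_+$. Let $\mathcal S_v=\{U\in\mathcal U: U_v\in\mathcal S\}$.

By (2.3), $\mathcal S_v$ depends only on the order of $v$. The condition $U\in\mathcal S_v$ reads $U\in\mathcal S$ for $v(n)=1$, and $U_{\rm de}\in\mathcal S$ for $v(n)=n$.

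**Remark 2.1.** A weight satisfies $v(l)\le lv(1)$ and $v(l)\le(1+l/n)v(n)$. Its least concave majorant on $\mathbb Z_+$ therefore vanishes at zero and is at most $2v$. If $v(n)=o(n)$, taking second differences of this majorant gives

$$
v(n)\asymp\sum_{t\ge1}\nu_t\min(n,t),\qquad \nu_t\ge0,\quad 0<\sum_t\nu_t<\infty .
$$

We use the following known result.

**Proposition 2.1** (Masuyama 2011, Proposition A.3; Jelenković and Lazar 1998, Lemma 6). *Let $f(k)=\mathsf P(Y>k)$ with $Y\in\mathcal S$. Let $\{P(k)\}$ and $\{Q(k)\}$ be nonnegative matrix sequences on $\mathbb Z_+$ of compatible sizes, with finite sums $P$ and $Q$. If $\overline P(k)\sim\widetilde Pf(k)$ and $\overline Q(k)\sim\widetilde Qf(k)$, then*

$$
\overline{P*Q}(k)\sim(\widetilde PQ+P\widetilde Q)f(k).
$$

*If $P$ is square with spectral radius less than one, then also*

$$
\sum_{n\ge0}\overline{P^{*n}}(k)\sim(I-P)^{-1}\widetilde P(I-P)^{-1}f(k).
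$$

## 3 Main Results

We begin with the result whose scope is in question.

**Proposition 3.1** (Masuyama 2013, Theorem 3.1). *Suppose that Assumption 2.1 holds and $\sum_k|k|A(k)<\infty$, and let $\sigma=\pi\sum_kkA(k)e$. If $\overline{\overline A}(k)e\sim c_A\mathsf P(Y>k)$ and $\overline{\overline B}(k)e\sim c_B\mathsf P(Y>k)$ for some $Y\in\mathcal S$, where $c_A$ and $c_B$ are not both zero, then*

$$
\overline x(k)\sim\frac{x(0)c_B+\overline x(0)c_A}{-\sigma}\,\pi\,\mathsf P(Y>k).
$$

To compare different downward laws, we describe the upward jumps as follows.

**Assumption 3.1.** There exist $U\in\mathcal U$ and finite nonnegative vectors $c_A\ne0$ and $c_B$ such that

$$
\overline A(k)e\sim c_A\mathsf P(U>k),\qquad \overline B(k)e\sim c_B\mathsf P(U>k).
$$

We call $T$ a *$(U,v)$-chain* if Assumptions 2.1 and 3.1 hold and $n/m(n)\asymp v(n)$.

**Remark 3.1.** A $(U,v)$-chain exists for every $U\in\mathcal U$ and every unbounded weight $v$. Indeed, Remark 2.1, applied to the weight $n/v(n)$, gives an $\mathbb N$-valued $K$ with $\mathsf E[\min(K,n)]\asymp n/v(n)$. By mixing with a point mass, we may assume $\mathsf P(K=1)>0$. Let a scalar chain jump up by $U$ with probability $q>0$, and otherwise down by $K$, stopping at zero. It is irreducible, and Foster's criterion shows that it is positive recurrent if $q\mathsf E[U]<1-q$.

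A jump to level $k+n$ keeps the chain above level $k$ for a mean time close to $\tau(n)$. The natural asymptotic formula is therefore

$$
\overline x(k)\sim\kappa\,\pi\,\mathsf E[\tau(U-k)],\qquad \kappa:=x(0)c_B+\overline x(0)c_A. \tag{3.1}
$$

With finite drift, $\tau(n)\sim n/(-\sigma)$, and (3.1) is the formula of Proposition 3.1. The next lemma reduces (3.1) to a property of $U$.

**Lemma 3.1.** *For a $(U,v)$-chain, the following are equivalent: (a) $U\in\mathcal S_v$; (b) formula (3.1) holds; (c) $X\in\mathcal S$. Further, if $\chi(U_v)=\infty$, then*

$$
\limsup_{k\to\infty}\frac{\mathsf P(X>k)}{\mathsf E[\tau(U-k)]}=\infty. \tag{3.2}
$$

*Proof.* See Appendix A.1. ∎

For scalar walks with infinite mean, (a)⇒(b) is Theorem 3 of Denisov et al. (2004). For scalar walks with finite mean, the converse is due to Korshunov (1997).

From now on, fix an arbitrary $\gamma\ge6$. Let $\mathcal U_\gamma$ consist of those $U\in\mathcal U$ with $\mathsf P(U>k)=O(k^{-\gamma})$ and $\mathsf P(U=k)>0$ for all $k\in\mathbb N$. Our examples lie in $\mathcal U_\gamma$, so they can have any prescribed number of finite moments.

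**Theorem 3.1.** *Let $v$ and $w$ be weights that do not have the same order. There exists $U\in\mathcal U_\gamma$ such that $U\in\mathcal S_w$ and $\chi(U_v)=\infty$. If $v$ is intermediate, we can require in addition that $U\in\mathcal S$ and $U_{\rm de}\in\mathcal S$.*

*For this $U$, every $(U,w)$-chain satisfies (3.1), whereas every $(U,v)$-chain satisfies (3.2). In particular, two weights satisfy $\mathcal S_w\subset\mathcal S_v$ if and only if $v\asymp w$.*

**Corollary 3.1.** *Suppose that $T$ satisfies Assumption 2.1, $\overline A(0)\ne O$ and $m(n)\to\infty$. There exists $U\in\mathcal U_\gamma$, with $U\in\mathcal S$ and $U_{\rm de}\in\mathcal S$, that has the following property. Replace the blocks $A(k)$ and $B(k)$, $k\in\mathbb N$, by $\overline A(0)\mathsf P(U=k)$ and $\overline B(0)\mathsf P(U=k)$. The resulting chain satisfies Assumptions 2.1 and 3.1, but $X\notin\mathcal S$ and (3.2) holds.*

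The modified chain satisfies every hypothesis of Proposition 3.1 except that its downward jumps have infinite mean. Thus no downward blocks with infinite mean allow those hypotheses to guarantee subexponential asymptotics.

The second theorem concerns the weights $v_\alpha(n)=n^\alpha$, $0\le\alpha\le1$. The case $\alpha=1$ is finite drift, and $\alpha=0$ gives the condition used for chains with disasters. Downward tails of order $n^{-\alpha}$ give the values in between. Recall that an $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets.

**Theorem 3.2.** *A set $\Lambda\subset[0,1]$ equals $\{\alpha: U\in\mathcal S_{v_\alpha}\}$ for some $U\in\mathcal U$ if and only if it is an $F_{\sigma\delta}$ set. In that case, $U$ can be chosen in $\mathcal U_\gamma$.*

The third theorem gives the weakest condition that covers all downward laws at once. Put

$$
u_t(k)=\sum_{i=0}^{t-1}\mathsf P(U>k+i),\qquad t\in\mathbb N .
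$$

**Theorem 3.3.** *(i) A variable $U\in\mathcal U$ belongs to $\mathcal S_v$ for every intermediate weight $v$ if and only if*

$$
\sup_{t,k\in\mathbb N}\ \frac1{u_t(k)}\sum_{l=1}^k\mathsf P(l\le U<l+t)\,u_t(k-l)<\infty. \tag{3.3}
$$

*Consequently, (3.1) holds for all chains satisfying Assumptions 2.1 and 3.1 with this $U$ if and only if (3.3) holds and $U_{\rm de}\in\mathcal S$.*

*(ii) Some $U\in\mathcal U_\gamma$ satisfies (3.3) although $U_{\rm de}\notin\mathcal S$.*

*(iii) Some $U\in\mathcal U_\gamma\setminus\mathcal S^*$ belongs to $\mathcal S_v$ for every weight $v$.*

We compare these theorems with Denisov et al. (2004) before proving them. Their Example 1 separates the constant weight from a given power weight, in one direction. Theorem 3.1 separates any two inequivalent weights in both directions. Their Example 2 shows that $U,U_{\rm de}\in\mathcal S$ does not imply $U\in\mathcal S^*$. Theorem 3.3 (iii) shows that membership in all the classes $\mathcal S_v$ still does not imply it, and part (i) replaces their sufficient condition $\mathcal S^*$ by an exact one.

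The tails $u_t$ appear in Korshunov (2002), who requires them to be uniformly subexponential. Condition (3.3) only requires them to be uniformly O-subexponential, in the terminology of Shimura and Watanabe (2005).

All our examples come from one construction. We call $(y_n,\theta_n)_{n\in\mathbb N}$ a *scheme* if, for every $n$:

- $y_n$ is a positive multiple of 4;
- $\theta_n$ is a nonzero, finitely supported, nonnegative measure on the integers $s\ge y_n$, with total mass at most $y_n^\gamma$;
- $y_{n+1}\ge s_n^{2\gamma+2}$, where $s_n$ is the largest point in the support of $\theta_n$.

For a weight $v$, put

$$
b_n(v)=\frac{v(y_n)^2}{\sum_s\theta_n(s)v(s)} .
$$

**Lemma 3.2.** *For every scheme, there exists a single $U\in\mathcal U_\gamma$ such that, for every weight $v$:*

*(i) $U\in\mathcal S_v$ if and only if $b_n(v)\to0$;*

*(ii) $\chi(U_v)=\infty$ if $\{b_n(v)\}$ is unbounded.*

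*Further, $U\notin\mathcal S^*$ if the total mass of $\theta_n$ is $O(y_n)$.*

*Proof.* See Appendix A.2. ∎

Below, schemes are built recursively, and $y_n$ is always taken large enough to meet the growth condition. The unit mass at $s$ is denoted by $\delta_s$.

*Proof of Theorem 3.1.* We may assume $v(1)=1$. Let $w_1=w$. If $v$ is intermediate, let $w_2(n)=1$ and $w_3(n)=n$; otherwise let $w_2=w_3=w$. Put $r_j=w_j/v$.

If $r_1$ is bounded, then $\liminf r_1=0$. Since $r_1(4n)\le4r_1(n)$, this remains true along multiples of 4. If $v$ is intermediate, then $r_2\to0$ and $r_3\to\infty$. Hence there is an infinite set of multiples of 4 along which every bounded $r_j$ tends to zero.

Choose $y_n$ in this set so that $r_j(y_n)\le n^{-2}$ for every bounded $r_j$, and put $s_{n,j}=y_n$ for these $j$. For every unbounded $r_j$, choose $s_{n,j}\ge y_n$ with $r_j(s_{n,j})\ge n^2r_j(y_n)^2$. In both cases,

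$$
r_j(y_n)^2/r_j(s_{n,j})\le n^{-2}.
$$

Now define

$$
\theta_n=\frac{v(y_n)^2}{3n}\sum_{j=1}^3\frac{\delta_{s_{n,j}}}{v(s_{n,j})},
$$

whose mass is at most $y_n^2$. We have

$$
b_n(v)=n,\qquad b_n(w_j)\le\frac{3n\,r_j(y_n)^2}{r_j(s_{n,j})}\le\frac3n .
$$

Lemma 3.2 gives the required $U$. The remaining statements follow from Lemma 3.1 and (2.3). ∎

*Proof of Corollary 3.1.* Apply Theorem 3.1 with $v(n)=n/m(n)$ and $w(n)=n$. The replacement preserves $A$, $m$ and the row sums. It keeps positive entries positive, so the new chain is irreducible. Assumption 3.1 holds with $c_A=\overline A(0)e\ne0$.

It remains to check positive recurrence. For the new kernel, put $d=\sum_l\max(l,-a)A(l)e$. Since $m(n)\to\infty$ and $\mathsf E[U]<\infty$, we can fix $a$ with $\pi d<0$. Choose a vector $g\ge0$ solving $(I-A)g=d-(\pi d)e$. Consider the function equal to $k+g_i$ at state $(k,i)$ for $k\ge1$, and to zero on level zero. Its drift is finite everywhere and is at most $\pi d$ above level $a$. Foster's criterion applies, and Lemma 3.1 completes the proof. ∎

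*Proof of Theorem 3.2.* Let $q_k(\alpha)=\mathsf P(Y_1+Y_2>k)/\mathsf P(Y_1>k)$, where $Y_1,Y_2$ are independent copies of $U_{v_\alpha}$. Since $\mathsf E[U]<\infty$, each $q_k$ is continuous on $[0,1]$. The set in the theorem is

$$
\bigcap_{i\ge1}\bigcup_{j\ge1}\bigcap_{k\ge j}\{\alpha:|q_k(\alpha)-2|\le1/i\},
$$

which is $F_{\sigma\delta}$.

For the converse, we adapt the idea of the Hahn–Sierpiński theorem on sets of convergence (Sierpiński 1921). If $\Lambda=[0,1]$, take $\theta_n=y_n^2\delta_{y_n}$, for which $b_n(v_\alpha)\le1/y_n$. Otherwise write

$$
[0,1]\setminus\Lambda=\bigcup_{i\ge1}\bigcap_{j\ge1}G_{i,j},
$$

where the $G_{i,j}$ are relatively open and decrease in $j$.

All neighborhoods below are closed and taken in $[0,1]$. For a relatively open $G$, let $\mathcal W(G)$ consist of the maximal closed dyadic intervals $J\subset[0,1]$ whose $2|J|$-neighborhood lies in $G$. These intervals cover $G$. Let $J^*\subset G$ denote the $|J|$-neighborhood of $J$.

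Each point lies in only finitely many of the $J^*$. This is clear if $G=[0,1]$. Otherwise, maximality shows that every $\alpha\in J^*$ is within $7|J|$ of $[0,1]\setminus G$, which bounds $|J|$ from below.

Enumerate the triples $(i,j,J)$ with $J\in\mathcal W(G_{i,j})$ as $(i_n,j_n,J_n)$, and write $J_n=[l_n,r_n]$. There are infinitely many triples because $\Lambda\ne[0,1]$. Choose $y_n\ge i_n$ with $y_n^{|J_n|}\ge n$, and put

$$
\theta_n=y_n^{l_n}\delta_{y_n}+i_n\delta_{y_n^2}+y_n^{-r_n}\delta_{y_n^3}.
$$

Its mass is at most $3y_n$, and

$$
1/b_n(v_\alpha)=y_n^{\,l_n-\alpha}+i_n+y_n^{\,\alpha-r_n}.
$$

Suppose that $\alpha\notin\Lambda$. For some $i$, infinitely many $n$ satisfy $i_n=i$ and $\alpha\in J_n$. For these $n$, we have $b_n(v_\alpha)\ge1/(i+2)$.

Suppose that $\alpha\in\Lambda$. For each $i$, the point $\alpha$ lies in only finitely many $G_{i,j}$, so only finitely many $n$ satisfy $i_n=i$ and $\alpha\in J_n^*$. We always have $b_n(v_\alpha)\le1/i_n$, and $b_n(v_\alpha)\le1/n$ if $\alpha\notin J_n^*$. Thus $b_n(v_\alpha)\to0$. Lemma 3.2 completes the proof. ∎

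*Proof of Theorem 3.3.* We have $du_t(l)=\mathsf P(l\le U<l+t)$. The sum in (3.3) therefore equals $[u_t,u_t]_0(k)-u_t(0)u_t(k)$. Since $u_t(0)\le\mathsf E[U]$, condition (3.3) is equivalent to

$$
\beta:=\sup_{t,k}\,[u_t,u_t]_0(k)/u_t(k)<\infty .
$$

*Sufficiency.* Let $v$ be intermediate. By Remark 2.1 and rounding $t$ up to a power of two, we may assume

$$
v(n)=\sum_{j\ge0}\nu_j\min(n,2^j),\qquad \sum_j\nu_j<\infty .
$$

Then $f(k):=\mathsf E[v(U-k)]=\sum_j\nu_ju_{2^j}(k)$. If $s$ divides $t$, then $u_t(k)=\sum_{0\le i<t/s}u_s(k+is)$, and hence

$$
[u_s,u_t]_0(k)\le\sum_{0\le i<t/s}[u_s,u_s]_0(k+is)\le\beta u_t(k).
$$

Put $f^{(r)}=\sum_{j\ge r}\nu_ju_{2^j}$ and $\varepsilon_r=\sum_{j\ge r}\nu_j$. Summing the last inequality gives

$$
[f^{(r)},f^{(r)}]_0\le2\beta\varepsilon_rf,\qquad r\in\mathbb Z_+ .
$$

For fixed $r$, we have $f(k)-f^{(r)}(k)=O(\mathsf P(U>k))$. By (2.4),

$$
\eta_a:=\sup_{k\ge a}\frac{f(k)-f^{(r)}(k)}{f(k)}\longrightarrow0\qquad(a\to\infty).
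$$

Monotonicity of the form now yields

$$
[f,f]_a\le[f^{(r)},f^{(r)}]_0+2\eta_a[f,f]_0\le2\beta(\varepsilon_r+2\eta_a\varepsilon_0)f .
$$

Letting $a\to\infty$ and then $r\to\infty$, we obtain $\chi(f)=0$.

*Necessity.* Suppose that $\beta=\infty$. We use a gliding hump argument. At stage $n$, choose an integer $z_n\ge2^n$ such that

$$
\mathsf E[U]/z_n\le2^{-n}u_1(k_j)\qquad\text{for all }j<n .
$$

Put $C_n=3+\sum_{j<n}(t_j+1)$, and choose $(t_n,k_n)$ with

$$
[u_{t_n},u_{t_n}]_0(k_n)\ge nz_n^2C_nu_{t_n}(k_n).
$$

Define $v(l)=\sum_nz_n^{-1}\{\min(l,t_n)+\min(l,z_n)\}$ for $l\in\mathbb N$. This weight is unbounded because each term $z_n^{-1}\min(l,z_n)$ tends to one. It is $o(l)$ because $\sum_nz_n^{-1}<\infty$.

Let $f(k)=\mathsf E[v(U-k)]$, so that $f=\sum_jz_j^{-1}(u_{t_j}+u_{z_j})$. We use $u_1\le u_t\le\min(tu_1,\mathsf E[U])$ at the point $k_n$. The terms with $j<n$, $j=n$ and $j>n$ contribute at most $C_n-3$, $2$ and $1$ times $u_{t_n}(k_n)$, respectively. Consequently,

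$$
[f,f]_0(k_n)\ge z_n^{-2}[u_{t_n},u_{t_n}]_0(k_n)\ge nf(k_n).
$$

The ratio $[f,f]_0/f$ is unbounded, so $U_v\notin\mathcal S$.

The last statement of (i) follows from Lemma 3.1 and Remark 3.1.

*Examples.* For (ii), take $\theta_n=y_n\delta_{y_n}$. Then $b_n(v)=v(y_n)/y_n$, which tends to zero exactly when $v(n)=o(n)$.

For (iii), take $\theta_n=y_n\delta_{y_n}+\delta_{y_n^3}$. Then $b_n(v)\le v(y_n)/y_n$ for every $v$, and $b_n(v)\le1/y_n$ for $v(n)=n$. Every weight is either $o(n)$ or of order $n$, and the mass of $\theta_n$ is $y_n+1$. Both assertions thus follow from Lemma 3.2 and part (i). ∎

## 4 Application to a Bulk-Service Queue with Random Capacity

### 4.1 Model description

Batches arrive according to a Poisson process with rate $\lambda>0$. Their sizes are independent copies of $U\in\mathcal U$. Service completions occur at rate $\mu>0$ while the system is nonempty. Each completion removes $K$ customers, or all customers if fewer are present. The capacities are independent of each other and of everything else, with

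$$
\mathsf P(K\ge l)=l^{-\alpha},\qquad l\in\mathbb N,\quad 0<\alpha<1 .
$$

Since $\mathsf E[K]=\infty$, the queue is stable for all $\lambda$ and $\mu$. Let $L$ denote the stationary number of customers.

### 4.2 Asymptotic formulas for the queue length

**Corollary 4.1.** *Let $\Lambda\subset(0,1)$ be an $F_{\sigma\delta}$ set. There exists a batch size $U\in\mathcal U_\gamma$, with $U\in\mathcal S$ and $U_{\rm de}\in\mathcal S$, such that the following are equivalent for all $\lambda,\mu>0$ and $\alpha\in(0,1)$: (a) $\alpha\in\Lambda$; (b) $L\in\mathcal S$; and (c)*

$$
\mathsf P(L>k)\sim\frac{\lambda}{\mu\,\Gamma(1+\alpha)\Gamma(1-\alpha)}\,\mathsf E\big[((U-k)^+)^\alpha\big].
$$

*Proof.* Uniformization gives the scalar chain of Remark 3.1 with $q=\lambda/(\lambda+\mu)$. Here $\kappa=q$ and $m(n)\sim(1-q)n^{1-\alpha}/(1-\alpha)$, so it is a $(U,v_\alpha)$-chain.

In the scalar case, $\tau(n)=\sum_{l<n}V(l)\sum_kF(k)$ is the product of the weak descending ladder renewal function at $n-1$ and the mean ladder epoch. For a walk drifting to $-\infty$ with $m$ regularly varying of index $1-\alpha>0$, Corollary 3 of Denisov et al. (2004) gives

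$$
\tau(n)\sim\frac{n}{m(n)\Gamma(1+\alpha)\Gamma(2-\alpha)} .
$$

Together with (2.4), this identifies (c) with (3.1). Now apply Theorem 3.2 to $\Lambda\cup\{0,1\}$, and use Lemma 3.1. ∎

The examples in the introduction are $\Lambda=(0,1)\setminus\{1/2\}$ and $\Lambda=(0,1)\setminus\mathbb Q$.

## A Proofs

### A.1 Proof of Lemma 3.1

**Step 1: occupation times.** We first show that

$$
N(n)=\tau(n)e\pi+O(1). \tag{A.1}
$$

Let $H=(I-A+e\pi)^{-1}$, so that $(I-A)H=H(I-A)=I-e\pi$. Put $\mathbf t(n)=N(n)e$, with $\mathbf t(n)=0$ for $n\le0$. The matrix $N(n)(I-A)$ equals $I$ minus the transition matrix from $S_0$ to $S_{\zeta_n}$. It is therefore bounded, and multiplication by $H$ gives $N(n)=\mathbf t(n)\pi+O(1)$.

The strong Markov property at $\zeta_n$ gives $\mathbf t(n)\le\mathbf t(n+1)\le\mathbf t(n)+Ce$. Since the upward jumps have finite mean,

$$
\mathbf t(n)=e+\sum_lA(l)\mathbf t(n+l)\le A\mathbf t(n)+Ce .
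$$

Thus $(I-A)\mathbf t(n)$ is bounded above. It is also bounded below, because $\pi(I-A)=0$ and $\pi>0$. Multiplication by $H$ gives $\mathbf t(n)=\tau(n)e+O(1)$, which proves (A.1). Note that $\tau$ is nondecreasing and $O(n)$, and that $\tau(n)\to\infty$ because $\zeta_n\uparrow\infty$.

**Step 2: the order of $\tau$.** We prove the following matrix version of the renewal estimate of Erickson (1973):

$$
\tau(n)\asymp n/m(n). \tag{A.2}
$$

The downward jumps up to time $\zeta_n$, each truncated at $n$, sum to at least $n$. Hence $N(n)\mathbf m(n)\ge ne$. By (A.1), $N(n)\le C\tau(n)e\pi$, so $\tau(n)m(n)\ge cn$.

Conversely, the decrements of the running minimum of $Z$ up to time $\zeta_n$, each truncated at $n$, sum to at most $2n$. Consider the times $t<\zeta_n$ at which $Z_t$ exceeds its running minimum by at most $a$. Their occupation matrix is

$$
\sum_{l<n}V(l)\sum_{k\le a}F(k)=N(n)(I-R)\sum_{k\le a}F(k).
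$$

By (A.1), for a sufficiently large fixed $a$, this is at least $\tau(n)e\pi/2$ for all large $n$. At such a time in phase $j$, the next truncated decrement has mean at least $([\mathbf m(n)]_j-a)^+$. Therefore $\tau(n)(m(n)-a)\le4n$. Since $\tau(n)=O(n)$, (A.2) follows.

**Step 3: (a) implies (b) and (c).** Let $W(k)=\mathsf E[\tau(U-k)]$. This tail is long-tailed, and $\mathsf P(U>k)=o(W(k))$. By (A.2) and (2.3), $\chi(W)$ is zero, or infinite, exactly when $\chi(U_v)$ is. Assumption 3.1 gives

$$
\sum_{n\ge1}\tau(n)A(k+n)e=\sum_{i\ge0}\{\tau(i+1)-\tau(i)\}\overline A(k+i)e\sim c_AW(k),
$$

and similarly for $B$. Substituting (A.1) into (2.2), we obtain

$$
\overline R(k)\sim c_A\pi(I-R)W(k),\qquad \overline R_0(k)\sim c_B\pi(I-R)W(k). \tag{A.3}
$$

If (a) holds, we conclude as in Masuyama (2013). Proposition 2.1 and (2.1) give $\overline F(k)\sim(I-R)^{-1}c_A\pi W(k)$, and then

$$
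\overline x(k)\sim x(0)\{c_B+R_0(I-R)^{-1}c_A\}\pi W(k)=\kappa\pi W(k).
$$

This is (b). Since $\kappa>0$, (c) follows from (2.3).

**Step 4: the converses.** For $k\ge2a$, (2.1) gives

$$
\overline x(k)=x(0)\overline R_0(k)+\sum_{l=1}^ax(l)\overline R(k-l)+\sum_{l=1}^a\overline x(k-l)R(l)+\Theta_a(k), \tag{A.4}
$$

where $\Theta_a(k)=\sum_{l,l'>a,\ l+l'>k}x(l)R(l')$. Use $\overline x(k-l)\ge\overline x(k)$, move the resulting term to the left, and multiply by $(I-\sum_{l\le a}R(l))^{-1}\ge I$. By (A.3),

$$
\overline x(k)\ge(\xi_a+o(1))W(k)+\Theta_a(k), \tag{A.5}
$$

for vectors $\xi_a$ that tend to $\kappa\pi>0$ as $a\to\infty$.

The vector $\pi(I-R)$ is nonzero, and it is nonnegative by (A.3) and $c_A\ne0$. Choose $i$ with $[c_A]_i>0$. By (A.3) and (A.5), there is $\delta>0$ such that $[\overline x(k)]_i$ and $[\overline R(k)e]_i$ are both at least $\delta W(k)$ for large $k$. Hence $\Theta_a(k)e\ge\delta^2[W,W]_a(k)$ for large $a$, and (A.5) yields

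$$
\limsup_{k\to\infty}\frac{\overline x(k)e}{W(k)}\ge\kappa+\delta^2\chi(W).
$$

This proves (b)⇒(a) and the assertion (3.2).

Finally, suppose that (c) holds, and put $g(k)=\overline x(k)e$. By (A.5), $W=O(g)$, so $\Theta_a(k)e\le C[g,g]_a(k)$. Since $g$ is long-tailed, $\overline x(k-l)=\overline x(k)+o(g(k))$ for fixed $l$. Divide (A.4) by $g(k)$, and let $k\to\infty$ and then $a\to\infty$. We obtain

$$
\overline x(k)(I-R)=\kappa\pi(I-R)W(k)+o(g(k)).
$$

Thus $g\sim\kappa W$, and (a) follows. ∎

### A.2 Proof of Lemma 3.2

We place a smoothed atom of size about $y_n^{-\gamma}$ at each $y_n$. The only two-jump event that can matter uses the atoms at $y_n$ and $y_{n-1}$. The measure $\theta_{n-1}$ adds mass beyond $y_n$, which outweighs this event for some weights and not for others.

**Step 1: construction.** Put $y_0=1$, $p_n=y_n^{-\gamma}$, and

$$
\varphi_s(d)=(1+d^+/s)^{-\gamma-1},\qquad s\in\mathbb N,\ d\in\mathbb Z .
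$$

For $n\ge2$, define

$$
g_n(k)=p_n\varphi_{y_{n-2}}(k-y_n)+p_np_{n-1}\sum_s\theta_{n-1}(s)\varphi_s(k-y_n). \tag{A.6}
$$

Let $h_n(k)=g_n(k)$ for $k<2y_n$, and $h_n(k)=0$ otherwise. Finally, put

$$
h_0(k)=(1+k)^{-\gamma-3},\qquad h=h_0+\sum_{n\ge2}h_n,\qquad \mathsf P(U>k)=h(k)/h(0).
$$

The sequence $h$ is strictly decreasing. Since $g_n\le2p_n$, we have $h(k)=O(k^{-\gamma})$.

**Step 2: basic estimates.** Fix a weight $v$. Rescaling $v$ affects neither assertion, so assume $v(1)=1$. Put $f=h^v$ and $f_j=h_j^v$. For $l\ge0$,

$$
\varphi_s^v(d-l)\le(1+l/s)^{\gamma+1}\varphi_s^v(d), \tag{A.7}
$$

because the same inequality holds for $\varphi_s$. We also have

$$
2^{-\gamma-1}\le\frac{\varphi_s^v(d)}{\varphi_s(d)\,v(s+|d|)}\le2. \tag{A.8}
$$

To see this for $d\le0$, split the sum defining $\varphi_s^v(d)$ into blocks of length $D=s+|d|$. The first block contributes at least $2^{-\gamma-1}v(D)$. The $j$th contributes at most $j^{-\gamma-1}v(jD)\le j^{-\gamma}v(D)$. The case $d>0$ reduces to $d=0$ through $\varphi_s(d+i)=\varphi_s(d)\varphi_{s+d}(i)$.

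For $j\ge2$, the measure $df_j$ is supported on $[1,2y_j]$ and has total mass

$$
f_j(0)\le4p_jv(y_j)\le4y_j^{1-\gamma}. \tag{A.9}
$$

Since the increments of $v$ are at most one,

$$
df_0(l)\le l^{-\gamma-3},\qquad h_0(k)\le f_0(k)=O(k^{-\gamma-2}),\qquad f(k)=O(k^{1-\gamma}).
$$

For the same reason, and because $s_{n-1}^{\gamma+1}\le y_n^{1/2}$,

$$
0\le g_n^v(k)-f_n(k)\le\sum_{j\ge2y_n}g_n(j)\le Cp_ns_{n-1}^{\gamma+1}y_n^{-\gamma}\le Cy_n^{1/2-2\gamma}.
$$

Combining this with (A.9), we have, uniformly in $k\ge2y_{n-1}$,

$$
f(k)=f_0(k)+g_n^v(k)+o(y_n^{-\gamma-3}). \tag{A.10}
$$

For $k\le4y_n$, the error term is $o(f_0(k))$.

Every scale $s$ in (A.6) is at least $y_{n-2}$, which tends to infinity. Thus (A.7) and (A.10), with $v=1$, give $h(k-1)\sim h(k)$. Hence $U\in\mathcal U_\gamma$.

**Step 3: upper bound.** Let $4y_{n-1}<k\le4y_n$ with $n$ large, and write $y=y_{n-1}$. By (A.10), $g_n^v(k)\le f(k)$. For fixed $a\ge1$,

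$$
[f,f]_a(k)\le2\sum_{a<l\le k/2}df(l)f(k-l)+f(\lfloor k/2\rfloor)^2 .
$$

The last term is $O(k^{2-2\gamma})=o(f(k))$, since $\gamma>5$. For $l\le k/2$, we have $f_0(k-l)\le2^{\gamma+3}f_0(k)$, so (A.10) gives

$$
f(k-l)\le Cf(k)+g_n^v(k-l).
$$

The first term on the right contributes at most $Cf(a)f(k)$ to the sum. It remains to bound

$$
\Sigma_j=\sum_{a<l\le k/2}df_j(l)\,g_n^v(k-l),\qquad j=0,2,3,\dots
$$

By (A.7),

$$
\Sigma_0\le f(k)\sum_{l>a}l^{-\gamma-3}(1+l)^{\gamma+1}\le\frac Caf(k),
\qquad
\sum_{j=2}^{n-2}\Sigma_j\le3^{\gamma+1}f(a)f(k),
$$

where the second bound uses $l\le2y_{n-2}$. By (A.9) and $g_n^v(0)\le Cy_n^{1-\gamma}$,

$$
\sum_{j\ge n}\Sigma_j\le Cy_n^{2-2\gamma}=o(f(k)).
$$

For the remaining term, (A.9) gives $\Sigma_{n-1}\le4p_{n-1}v(y)\,g_n^v(k-2y)$. Put $d=k-y_n$. By (A.7), the shift by $2y$ increases the terms involving $\theta_{n-1}$ by at most a constant factor, since their scales are at least $y$. By (A.8), the same is true of the term coming from the first summand of (A.6) when $|d|\ge4y$. When $|d|<4y$, that term is at most $Cp_nv(y)$ after the shift. Therefore

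$$
g_n^v(k-2y)\le Cf(k)+Cp_nv(y)\,\mathbf 1(|d|<4y).
$$

If $|d|<4y$, then (A.8) also gives

$$
f(k)\ge g_n^v(k)\ge cp_np_{n-1}\sum_s\theta_{n-1}(s)v(s).
$$

It follows that $\Sigma_{n-1}\le C\{y^{1-\gamma}+b_{n-1}(v)\}f(k)$. Letting $k\to\infty$ and then $a\to\infty$, we obtain

$$
\chi(f)\le C\limsup_{n\to\infty}b_n(v). \tag{A.11}
$$

**Step 4: lower bound.** Take $k=y_n+y/2$, where again $y=y_{n-1}$. For $j\ge2$, we have $h(l)\ge p_j$ whenever $l\le y_j$. Thus, for fixed $a$ and large $n$,

$$
[f,f]_a(k)\ge f(y_n-y/4)\,f(3y/4)\ge p_np_{n-1}v(y/4)^2\ge\tfrac1{16}p_np_{n-1}v(y)^2 .
$$

On the other hand, $y_{n-2}^{\gamma+1}\le y^{1/2}$ gives $\varphi_{y_{n-2}}(y/2)\le Cp_{n-1}y^{-1/2}$. Also $f_0(k)\le Cp_ny_n^{-2}\le Cp_np_{n-1}y^{-1/2}$. Hence (A.8) and (A.10) yield

$$
f(k)\le Cp_np_{n-1}\Big\{\sum_s\theta_{n-1}(s)v(s)+y^{-1/2}v(y)\Big\}. \tag{A.12}
$$

Since $v(y)\ge1$,

$$
\frac{[f,f]_a(k)}{f(k)}\ge\frac{c}{1/b_{n-1}(v)+y^{-1/2}} .
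$$

Therefore $\chi(f)\ge c\limsup_nb_n(v)$. Together with (A.11), this proves (i) and (ii).

Finally, suppose that the mass of $\theta_n$ is $O(y_n)$. For the same $k$, (A.12) with $v=1$ gives $h(k)\le Cp_np_{n-1}y$. Thus

$$
\sum_{l=y/2}^{y}h(l)h(k-l)\ge\tfrac12\,p_np_{n-1}y\ge ch(k).
$$

Because $h$ is long-tailed, the terms of $\sum_{l=0}^kh(l)h(k-l)$ with $\min(l,k-l)\le a$ are together asymptotic to $2h(k)\sum_{l\le a}h(l)$. For large $n$, they are disjoint from the terms in the last display. Letting $a\to\infty$ gives

$$
\limsup_{k\to\infty}\frac1{h(k)}\sum_{l=0}^kh(l)h(k-l)>2\sum_{l\ge0}h(l),
$$

and so $U\notin\mathcal S^*$. ∎
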